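# Transport to Mixtures Without the Continuity Equation

Claude

*Autonomous unpublished manuscript*

### An Elementary Proof of a Theorem of Klebanov and Sullivan

**Abstract.** A quadrature rule designed for a reference distribution can be reused for a target distribution once a transport map between the two is available. Klebanov and Sullivan showed that, for a finite mixture of shifted and scaled copies of the reference, the flow of a closed-form ODE is such a map. Their proof relies on a representation theorem for the continuity equation. We give a proof of about one page that quotes only the basic existence theorem for ODEs and differentiates neither a density nor the flow. It uses an Euler scheme that redraws the mixture label at every step. This scheme has exactly the required distribution for every step size, and it converges to the ODE solution. The proof also gives more: every initial point is transported, no moment condition is needed, and the density need only be locally Lipschitz.

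**Keywords.** Composition method • mixture distributions • random Euler schemes • transport maps

**2020 Mathematics Subject Classification.** 65C05 • 65D32 • 60J05 • 34A12

## 1. Introduction

Quasi-Monte Carlo points and sparse grids approximate expected values efficiently, but they are available only for a few distributions $\mathbb P_{\rm ref}$. To use them for another distribution $\mathbb P_{\rm tar}$, one looks for a map $T$ with

$$\mathbb E_{\mathbb P_{\rm tar}}[f]=\mathbb E_{\mathbb P_{\rm ref}}[f\circ T]\qquad\text{for all } f\in L^1(\mathbb P_{\rm tar}). \tag{1.1}$$

For mixtures of affine images of $\mathbb P_{\rm ref}$, Klebanov and Sullivan (2023, Theorem 5.1) obtain $T$ as the time-one flow of an ordinary differential equation (ODE). Its velocity is a weighted average of affine fields, one for each mixture component. They deduce both the existence of the flow and the identity (1.1) from Proposition 8.1.8 of Ambrosio et al. (2008).

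The contribution of the present paper is a direct and elementary proof of this theorem. Instead of averaging the component velocities, we choose one at random, using the weights of the average as probabilities. We follow it for a time $h$ and then choose again. The resulting scheme has two properties:

- its distribution is exactly the intermediate mixture for every $h$, because each component travels along straight lines;
- it converges to the ODE solution as $h\to0$, because its mean step is an Euler step and the variance of a step is $O(h^2)$.

The ODE solution therefore has the distribution of the mixture. Schemes of this kind are known, and Section 2 describes what is borrowed.

**Remark 1.1.** Random steps could spoil the structure of a quadrature rule, but they occur only in the proof. The map $T$ is the deterministic map of Klebanov and Sullivan.

Section 2 discusses earlier work, and Section 3 compares the available methods of proof. Section 4 states the theorem and the random scheme, and Section 5 concludes. The whole proof is in Appendix A, which needs only the definitions of Section 4.

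## 2. Related Work

References to Klebanov and Sullivan (2023) are to the arXiv version of August 2023. Their map has since been applied to filtering by Klebanov et al. (2026).

Averaged velocity fields also underlie flow matching (Lipman et al., 2023), rectified flow (Liu et al., 2023) and stochastic interpolants (Albergo and Vanden-Eijnden, 2023). These papers identify the marginals through the continuity equation, and Mena et al. (2025, Theorem 1) do so through the superposition principle. Linear growth of the velocity, which we use, is noted for Gaussian mixtures by Albergo and Vanden-Eijnden (2023, Appendix C).

Redrawing hidden variables on a time grid, conditionally on the current state, is the device behind the mimicking theorem of Brunick and Shreve (2013). Zhang et al. (2025, Theorem 2) show that sampling the velocity of a linear interpolation preserves its marginals. Obzherin and Khrulkov (2026, Theorem 36) compare one componentwise step of a mixture with the averaged step. The convergence of small random steps to an ODE is classical (Kurtz, 1970); for Euler schemes, see Krebs (2016) and Cavagnari et al. (2025).

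The closest work is that of Shaul et al. (2025), who propose the small-step limit of such a scheme as a derivation of the flow matching velocity without the continuity equation. That idea is theirs. Their formal result (Appendix C, Theorem 2) identifies the velocity over a time window that shrinks to zero, assuming a globally Lipschitz mean velocity and a second-moment bound. It does not give the theorem considered here, which concerns the whole time interval and fields that need not be globally Lipschitz (Example 4.3). We turn the idea into a complete proof for mixtures. The key observation is that the ODE solution and every realisation of the scheme stay in one ball determined by the initial point.

## 3. Identifying the Distribution of a Flow: Background

We write $T_\sharp\mathbb P$ for the distribution of $T(X)$ when $X\sim\mathbb P$. There are three standard ways to show that the flow $\Phi_t$ of a field $v_t$ carries a density $\rho_0$ to a density $\rho_t$. Each starts from the continuity equation $\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0$, in strong or weak form.

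1. *Representation.* Verify integrability conditions and apply Proposition 8.1.8 of Ambrosio et al. (2008). That result rests on a comparison principle, proved by mollifying the field, solving a backward transport equation and removing a cut-off. This is the route of Klebanov and Sullivan.
2. *Jacobians.* Show that $\Phi_t$ is a $C^1$ diffeomorphism. Use Liouville's formula to see that $\rho_t(\Phi_t)\det\nabla\Phi_t$ is constant in time, and apply the nonlinear change of variables theorem. This is essentially the argument of Moser (1965).
3. *Duality.* Again show that $\Phi_t$ is a $C^1$ diffeomorphism, and test the equation against $f\circ\Phi_t^{-1}$; cf. Santambrogio (2015, Section 4.1).

Once linear growth of $v_t$ is noticed, the second and third routes also prove the mixture theorem for $C^1$ densities, so we count them as known proofs. They are short provided that one quotes the differentiable dependence of ODE solutions on the initial point. Proving that result requires the variational equation and a further Grönwall argument.

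Our proof is simpler in that it removes this layer. It shares with these two routes the existence theorem for ODEs and the formula for the density of an affine image. It needs no continuity equation, no derivative of the flow and no inverse flow. These are replaced by one application of the law of total probability, (A.1), and the expansion of one square, (A.3).

## 4. Transport to Mixture Distributions by Redrawing the Label

Let $\mathbb P_{\rm ref}$ be a probability distribution with density $\rho_{\rm ref}\colon\mathbb R^d\to(0,\infty)$, and let $\mathbb P_{\rm tar}$ have the density

$$\rho_{\rm tar}(x)=\sum_{j=1}^J w_j\,|\det A_j|^{-1}\rho_{\rm ref}\big(A_j^{-1}(x-a_j)\big),\qquad w_j\ge0,\quad\sum_{j=1}^Jw_j=1. \tag{4.1}$$

Here $a_j\in\mathbb R^d$, and $A_j\in\mathbb R^{d\times d}$ has no eigenvalue in $(-\infty,0]$. This includes all symmetric positive definite matrices, and it ensures that $A_{j,t}:=tA_j+(1-t)\mathrm{Id}$ is invertible for all $t\in[0,1]$. Following Klebanov and Sullivan, put

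$$\rho_{j,t}(x):=|\det A_{j,t}|^{-1}\rho_{\rm ref}\big(A_{j,t}^{-1}(x-ta_j)\big),\qquad v_{j,t}(x):=a_j+(A_j-\mathrm{Id})A_{j,t}^{-1}(x-ta_j),$$

$$\rho_t:=\sum_{j=1}^Jw_j\rho_{j,t},\qquad p_{j,t}:=\frac{w_j\rho_{j,t}}{\rho_t},\qquad v_t:=\sum_{j=1}^Jp_{j,t}\,v_{j,t}. \tag{4.2}$$

Let $\mathbb P_t$ be the distribution with density $\rho_t$, so that $\mathbb P_0=\mathbb P_{\rm ref}$ and $\mathbb P_1=\mathbb P_{\rm tar}$.

**Theorem 4.1** (Transport to mixtures). *Suppose that $\rho_{\rm ref}$ is locally Lipschitz, as is every $C^1$ function. Then, for every $x_0\in\mathbb R^d$, the problem*

$$\dot x(t)=v_t(x(t)),\qquad x(0)=x_0, \tag{4.3}$$

*has a unique solution on $[0,1]$. The flow maps $\Phi_t\colon x_0\mapsto x(t)$ are continuous, and*

$$(\Phi_t)_\sharp\mathbb P_{\rm ref}=\mathbb P_t\qquad\text{for all }t\in[0,1].$$

*Thus $T:=\Phi_1$ carries $\mathbb P_{\rm ref}$ to $\mathbb P_{\rm tar}$.*

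**Proof.** See Appendix A. ∎

This contains Theorem 5.1 of Klebanov and Sullivan (2023). That theorem assumes a $C^1$ density with finite first moment and symmetric positive definite $A_j$, and it gives a solution for almost every $x_0$. Theorem 4.1 also admits Laplace and Cauchy reference densities, and Cholesky factors as scaling matrices.

The numbers $p_{1,t}(x),\dots,p_{J,t}(x)$ are non-negative and sum to one, so they can serve as probabilities.

> **Algorithm 1.** Euler scheme with redrawn labels.
>
> 1. **Input:** a point $Z_0\in\mathbb R^d$, a time $t\in[0,1]$ and $n\in\mathbb N$. Put $h:=t/n$.
> 2. For $k=0,\dots,n-1$, with $s:=kh$, draw a fresh label $j$ with probability $p_{j,s}(Z_k)$ and put
> $$Z_{k+1}:=Z_k+h\,v_{j,s}(Z_k).$$
> 3. **Output:** $Z_n$.

For $t=1$ and $n=1$, the output is $A_jZ_0+a_j$ with label $j$ drawn with probability $w_j$. This is the usual composition method for sampling a mixture (Rubinstein and Kroese, 2016, Section 2.3.3). The proof shows that, for $Z_0\sim\mathbb P_{\rm ref}$, increasing $n$ leaves the distribution of the output unchanged, while the output itself tends to $T(Z_0)$.

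**Corollary 4.2.** *For arbitrary nodes $x_1,\dots,x_N\in\mathbb R^d$, the transported nodes $T(x_1),\dots,T(x_N)$ exist. For any quadrature weights, their error for $f\in L^1(\mathbb P_{\rm tar})$ equals the error of the original nodes for $f\circ T$ under $\mathbb P_{\rm ref}$.*

**Proof.** By Theorem 4.1, $T$ is defined everywhere and satisfies (1.1). The two quadrature sums are identical. ∎

Existence for every initial point matters here, since a deterministic set of nodes has measure zero.

**Example 4.3.** The field need not be globally Lipschitz, even for Gaussian mixtures. Take $\mathbb P_{\rm ref}=\mathcal N(0,\mathrm{Id})$ on $\mathbb R^2$, $w_1=w_2=\frac12$, $a_1=a_2=0$, $A_1=\operatorname{diag}(2,1)$ and $A_2=\operatorname{diag}(1,2)$. At $t=1$, the first coordinate of $v_t(x)$ is

$$\frac{x_1/2}{1+\exp\big(3(x_2^2-x_1^2)/8\big)}.$$

Its derivative with respect to $x_2$ at $(r,r)$ is $-3r^2/32$, which is unbounded in $r$.

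**Remark 4.4.** The condition $w_j\ge0$ is a hypothesis of the original theorem, and Algorithm 1 needs it. Klebanov and Sullivan (2023, Section 5.1) separately treat certain Gaussian mixtures with negative weights. We do not reprove that extension.

## 5. Conclusion and Outlook

The transport map of Klebanov and Sullivan is the limit of the composition method as the label is redrawn more and more often. This gives an elementary proof of their theorem under weaker hypotheses. It does not address their open question of which integrands $f$ make $f\circ T$ regular enough for higher-order quadrature, since that question concerns the derivatives of $T$.

## A. Supporting Results and Proof of the Theorem

**Lemma A.1** (Exact marginals). *If $Z_0\sim\mathbb P_{\rm ref}$ in Algorithm 1, then $Z_k\sim\mathbb P_{kh}$ for $k=0,\dots,n$.*

**Proof.** Let $X\sim\mathbb P_{\rm ref}$. The point

$$X_{j,s}:=A_{j,s}X+sa_j=X+s\big(a_j+(A_j-\mathrm{Id})X\big)$$

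has density $\rho_{j,s}$. It moves with the constant velocity $a_j+(A_j-\mathrm{Id})X=v_{j,s}(X_{j,s})$, so

$$X_{j,s}+h\,v_{j,s}(X_{j,s})=X_{j,s+h}.$$

Suppose that $Z_k\sim\mathbb P_s$, where $s=kh$ and $k<n$. Since $p_{j,s}\rho_s=w_j\rho_{j,s}$, every bounded Borel function $f$ satisfies

$$\mathbb E f(Z_{k+1})=\sum_{j=1}^J\int f\big(x+h\,v_{j,s}(x)\big)\,p_{j,s}(x)\rho_s(x)\,\mathrm dx=\sum_{j=1}^Jw_j\,\mathbb Ef(X_{j,s+h})=\int f\,\mathrm d\mathbb P_{s+h}. \tag{A.1}$$

The claim follows by induction on $k$. ∎

We quote the following standard result; see e.g. Teschl (2012, Chapter 2).

**Theorem A.2** (Picard–Lindelöf, with Grönwall's bound). *Let $(s,x)\mapsto v_s(x)\in\mathbb R^d$ be locally Lipschitz on $[0,1]\times\mathbb R^d$, with $\|v_s(x)\|\le c(1+\|x\|)$. Then, for every $x_0$, the problem $\dot x(s)=v_s(x(s))$, $x(0)=x_0$, has a unique solution on $[0,1]$. The solution depends continuously on $x_0$ and satisfies $1+\|x(s)\|\le e^{cs}(1+\|x_0\|)$.*

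**Proof of Theorem 4.1.**

*Step 1: the solution and the scheme stay in one ball.* The finitely many maps $v_{j,s}$ are affine, with coefficients that are smooth in $s\in[0,1]$. Hence there is a constant $c$ with

$$\|v_{j,s}(x)\|\le c\,(1+\|x\|)\qquad\text{for all } j,s,x. \tag{A.2}$$

Their convex combination $v_s(x)$ obeys the same bound. It is locally Lipschitz in $(s,x)$ by (4.2), because $\rho_{j,s}(x)$ and $v_{j,s}(x)$ are locally Lipschitz and $\rho_s(x)>0$. Theorem A.2 now gives existence, uniqueness and continuity of the flow.

Fix $x_0$ and $t$, and run Algorithm 1 from $Z_0=x_0$. By (A.2), each step multiplies $1+\|Z_k\|$ by at most $1+ch$, and $(1+ch)^n\le e^c$. So, for every $n$ and every choice of labels, the points $Z_k$ and the solution $x(\cdot)$ lie in the compact ball

$$B:=\{y : 1+\|y\|\le R\},\qquad R:=e^c(1+\|x_0\|).$$

On $[0,1]\times B$, the fields $v_{j,s}$ and $v_s$ have norm at most $M:=cR$, and there is a constant $L$ with $\|v_s(y)-v_r(z)\|\le L(|s-r|+\|y-z\|)$.

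*Step 2: the scheme converges to the solution.* Put $\varepsilon_k:=Z_k-x(kh)$ and $\delta_k:=\varepsilon_{k+1}-\varepsilon_k$. Then $\varepsilon_0=0$ and $\|\delta_k\|\le2Mh$, so $\|\varepsilon_k\|\le2M$. With $s=kh$, the mean step of the scheme given $Z_k$ is $h\,v_s(Z_k)$, by (4.2). Therefore

$$\big\|\mathbb E[\delta_k\mid Z_k]\big\|=\Big\|\int_s^{s+h}\big(v_s(Z_k)-v_r(x(r))\big)\,\mathrm dr\Big\|\le Lh\big(h+\|\varepsilon_k\|+Mh\big).$$

Since $\varepsilon_k$ is a function of $Z_k$, expanding the square gives

$$\begin{aligned}\mathbb E\|\varepsilon_{k+1}\|^2&=\mathbb E\|\varepsilon_k\|^2+2\,\mathbb E\big\langle\varepsilon_k,\mathbb E[\delta_k\mid Z_k]\big\rangle+\mathbb E\|\delta_k\|^2\\&\le(1+2Lh)\,\mathbb E\|\varepsilon_k\|^2+Kh^2,\end{aligned} \tag{A.3}$$

where $K:=4LM(1+M)+4M^2$. Iterating from $\varepsilon_0=0$ and using $h\le1/n$, we obtain

$$\mathbb E\|Z_n-\Phi_t(x_0)\|^2\le nKh^2(1+2Lh)^n\le\frac{Ke^{2L}}{n}. \tag{A.4}$$

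*Step 3: the limit inherits the distribution.* Let $f$ be bounded and Lipschitz. Let $g_n(x_0)$ be the expectation of $f(Z_n)$ for the $n$-step scheme started at $x_0$. This is a finite sum over label sequences and is continuous in $x_0$. We have $|g_n|\le\sup|f|$, and $g_n\to f\circ\Phi_t$ pointwise by (A.4). Lemma A.1 and dominated convergence give

$$\int f\,\mathrm d\mathbb P_t=\int g_n\,\mathrm d\mathbb P_{\rm ref}\;\xrightarrow[n\to\infty]{}\;\int f\circ\Phi_t\,\mathrm d\mathbb P_{\rm ref}.$$

Bounded Lipschitz functions determine a Borel probability measure, so $(\Phi_t)_\sharp\mathbb P_{\rm ref}=\mathbb P_t$. ∎

**Remark A.3.** The constants $K$ and $L$ may grow rapidly with $x_0$, but they are never integrated, because Step 3 uses only pointwise convergence. This is why the proof needs neither a moment condition nor a global Lipschitz bound.
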